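\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{An Elementary Proof of Feedback Capacity Bounds for the
$(d,\infty)$-RLL Input-Constrained Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the binary erasure channel with erasure probability $\epsilon$ and
causal, noiseless feedback, when every $1$ in the input must be followed by at
least $d\geq 1$ $0$s. Rameshwar and Kashyap (2021) showed that its capacity is
at least the maximum of
$R(\delta)=\frac{(1-\epsilon)h_b(\delta)}{1+d(1-\epsilon)\delta}$ over
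$\delta\in[0,\frac{1}{d+1}]$, where $h_b$ is the binary entropy function. We
give a short proof of this theorem, for all $d\geq 1$ and $\epsilon\in[0,1]$,
directly from the definition of capacity. The encoder holds one point of the
unit interval, which it rescales after a reception and rotates after an
erasure. The input constraint follows from a single inequality, and the
outputs, apart from padding, are independent and identically distributed. The
law of large numbers and a union bound then finish the proof. We also recover
the same authors' upper bound, the maximum of $R(\delta)$ over
$[0,\frac{1}{1+d\epsilon}]$, by a counting argument.
\end{abstract}

\section{Introduction}

The capacity of a discrete memoryless channel is given by Shannon's
single-letter formula \cite{Sh48}, and is the same with or without feedback
\cite{Sh56}. Neither statement carries over to channels whose input sequences
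are constrained, as they are in recording systems \cite{Immink}. A basic
example is the binary erasure channel (BEC) under the $(d,\infty)$-runlength
limited (RLL) constraint, which forbids a $1$ in the $d$ positions that follow
a $1$.

Sabag, Permuter and Kashyap \cite{SabBEC} found the feedback capacity of this
channel for $d=1$. Peled, Sabag and Permuter \cite{0k} found, for every $d$,
the capacity when the encoder learns of each erasure in advance. Rameshwar and
Kashyap \cite{RK21} then proved the lower bound on the feedback capacity that is
the subject of this paper. They construct a graph on $2^d+d$ vertices together
with an input distribution, verify that the distribution is well defined and
``BCJR-invariant'', and apply a general lower bound of Sabag, Permuter and
Pfister \cite{Single}.

The work closest to ours is a later paper by the same authors \cite{RK22}. It
presents a zero-error scheme with $d+1$ parameters, and states an exact formula
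for the feedback capacity. When the parameters are equal, the rate expression
reduces to that of \cite{RK21}. The scheme uses $d+2$ labellings of the unit
interval, selected by a machine with $2d+1$ states, and its rate is computed
from the stationary distribution of that machine. Since a finite set of messages
cannot be split in exact proportions, it also needs a correction for rounding
and a separate clean-up phase, for which \cite{RK22} refers to
\cite{0k,SabBEC}.

Our proof of the bound of \cite{RK21} needs none of these devices. There is one
labelling, fixed for all time: the encoder sends a $1$ when its point lies in
$[0,\delta)$. After an erasure, the interval is rotated by $\delta$. This
rotation enforces the constraint and does not change lengths, so the outputs
that matter are i.i.d., and there is no Markov chain to analyze. Choosing the
message points at random makes all the proportions exact, so there is no
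rounding and no clean-up. The codes obtained have fixed length and vanishing
error probability, which is what the theorem requires; we do not claim zero
error.

Several ingredients are borrowed. Representing a message by a point, and
rescaling around it, is due to Horstein \cite{Horstein}, and is the basis of
posterior matching \cite{SF11}. Random cyclic shifts of the interval were used
for unconstrained channels in \cite{LiElGamal,SF16}. For $d=1$, the scheme of
\cite{SabBEC} switches labellings after an erasure, and that of \cite{SabBIBO}
moves the messages that have just sent a $1$ to the far end of the interval.
Over a short run of erasures, our rotation acts exactly like the staggered
labellings of \cite{RK22} with equal parameters. The output statistics that we
aim for are those identified in \cite{RK21}, and the random choice of a code is
Shannon's \cite{Sh48}. Our contribution is the observation that one fixed
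rotation, never undone, keeps the input legal under every pattern of erasures,
and the short proof that results.

\section{Notation and Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, $y^n=(y_1,\ldots,y_n)$ and $\bar{a}=1-a$.
Logarithms are binary, and $h_b(a)=-a\log a-\bar{a}\log\bar{a}$. If
$\mathscr{B}\subseteq[0,1)$ is a finite union of intervals, then
$|\mathscr{B}|$ is its total length.

\subsection{Problem Definition}

Fix an integer $d\geq 1$ and a number $\epsilon\in[0,1]$. At time $t$, the
channel takes an input $X_t\in\{0,1\}$. With probability $\epsilon$,
independently of the message, of $X_t$ and of the past, the output $Y_t$ is the
erasure symbol ``$?$''. Otherwise, $Y_t=X_t$.

\begin{definition}\label{def:code}
A feedback code of length $n$ and rate $r$ has $\lceil 2^{nr}\rceil$ messages,
encoding functions $x_t=f_t(m,y^{t-1})$ for $t\in[n]$, and a decoding function
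of $y^n$. For every message $m$ and every output sequence, any two $1$s in
$x^n$ must have at least $d$ $0$s between them. The error probability
$P_e^{(n)}$ is computed for a uniformly distributed message $M$. The rate $r$
is \emph{achievable} if there are such codes with $P_e^{(n)}\to 0$, and
$C^{\mathrm{fb}}_{(d,\infty)}(\epsilon)$ is the supremum of the achievable
rates.
\end{definition}

\section{Main Results}

For $\delta\in[0,1]$, let
\[
R(\delta)=\frac{\bar{\epsilon}\,h_b(\delta)}{1+d\bar{\epsilon}\delta}.
\]
For $\epsilon<1$, this equals $h_b(\delta)/(d\delta+\frac{1}{1-\epsilon})$,
the form used in \cite{RK21}.

\begin{theorem}[{\cite[Theorem III.1]{RK21}}]\label{thm:main}
For all $d\geq 1$ and $\epsilon\in[0,1]$,
\[
C^{\mathrm{fb}}_{(d,\infty)}(\epsilon)\ \geq\
\max_{\delta\in[0,\frac{1}{d+1}]}R(\delta).
\]
\end{theorem}

The encoder is constructed in Section~\ref{sec:const}, and the theorem is
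proved in Section~\ref{sec:proof}. The accompanying upper bound of \cite{RK21}
plays no part in that proof, but it too has a short direct derivation, which we
give in Section~\ref{sec:UB}.

\begin{proposition}[{\cite[Proposition III.1, first part]{RK21}}]
\label{prop:UB}
For all $d\geq 1$ and $\epsilon\in[0,1]$,
\[
C^{\mathrm{fb}}_{(d,\infty)}(\epsilon)\ \leq\
\max_{\delta\in[0,\frac{1}{1+d\epsilon}]}R(\delta).
\]
\end{proposition}

\begin{remark}
Since $R(\delta)\leq R(\bar{\delta})$ for $\delta\geq\frac12$, the two bounds
agree when $d=1$, and give the capacity found in \cite{SabBEC}.
\end{remark}

\section{Construction of the Encoder}\label{sec:const}

Fix $\delta\in(0,\frac{1}{d+1}]$. For each symbol $z\in\{1,0,?\}$, define an
interval $\mathscr{D}_z$ and a bijection $T_z:\mathscr{D}_z\to[0,1)$ by
\begin{align*}
\mathscr{D}_1&=[0,\delta), & T_1(\theta)&=\theta/\delta,\\
\mathscr{D}_0&=[\delta,1), & T_0(\theta)&=(\theta-\delta)/\bar{\delta},\\
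\mathscr{D}_?&=[0,1),      & T_?(\theta)&=(\theta-\delta)\bmod 1.
\end{align*}
The encoder holds a point $\theta\in[0,1)$, and repeats the following
\emph{round}.
\begin{enumerate}
\item Send $x=1$ if $\theta<\delta$, and $x=0$ otherwise.
\item Let $z={?}$ if this symbol was erased, and $z=x$ otherwise. Replace
$\theta$ by $T_z(\theta)$.
\item If $z=1$, send $d$ further $0$s as padding.
\end{enumerate}
We call $z$ the \emph{outcome} of the round. The encoder uses the feedback only
to see which symbols were erased, so it is defined for every output sequence.
The decoder can read the outcomes from the channel outputs, by skipping the $d$
outputs that follow each received $1$.

\subsection{The input constraint}

One may picture $[0,1)$ as a queue. The points at the front send a $1$, and go
to the back if it is erased. From there, they advance by at most $\delta$ per
round.

\begin{lemma}\label{lem:legal}
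For every starting point and every pattern of erasures, each $1$ that the
encoder sends is followed by $d$ $0$s.
\end{lemma}

\begin{proof}
A received $1$ is followed by padding. After an erased $1$, the new point is at
least $1-\delta\geq d\delta$. Now, a round that starts from
$\theta\geq\delta$ sends a $0$, and moves the point to $\theta-\delta$ or to
$(\theta-\delta)/\bar{\delta}$, both of which are at least $\theta-\delta$. The
next $d$ rounds therefore start from points that are at least
$d\delta,(d-1)\delta,\ldots,\delta$, respectively, and they all send $0$s.
\end{proof}

\begin{remark}
The lemma covers an erased $1$ that is followed by received $0$s, and this is
why the rotation is never undone. Suppose that one returned to the initial
labelling after each received $0$, as in \cite{RK22}, and kept the surviving
messages in their original order. On the outputs $?,0$, the leftmost message
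would then send $1,0,1$, which is forbidden for $d\geq 2$.
\end{remark}

\subsection{The distribution of the outcomes}

For $z^k\in\{0,1,?\}^k$, let $\mathscr{A}(z^k)$ be the set of starting points
that produce the outcomes $z^k$ when the erasures among them fall exactly where
$z_i={?}$. Let $k_0$, $k_1$ and $k_?$ be the numbers of times that the three
symbols occur in $z^k$.

\begin{lemma}\label{lem:iid}
We have $|\mathscr{A}(z^k)|=\delta^{k_1}\bar{\delta}^{k_0}$. If the starting
point is uniform on $[0,1)$, then the outcomes $Z_1,Z_2,\ldots$ are i.i.d.,
taking the values $1,0,?$ with probabilities
$\bar{\epsilon}\delta,\ \bar{\epsilon}\bar{\delta},\ \epsilon$.
\end{lemma}

\begin{proof}
By the definition of a round,
\[
\mathscr{A}(z_1,\ldots,z_k)
=T_{z_1}^{-1}\bigl(\mathscr{A}(z_2,\ldots,z_k)\bigr),
\]
where the empty sequence has $\mathscr{A}=[0,1)$. Each $T_z^{-1}$ is an affine
map or a rotation, and multiplies lengths by $|\mathscr{D}_z|$. Hence
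$\mathscr{A}(z^k)$ is a finite union of intervals, of total length
$\prod_i|\mathscr{D}_{z_i}|=\delta^{k_1}\bar{\delta}^{k_0}$.

The event $Z^k=z^k$ occurs exactly when the starting point lies in
$\mathscr{A}(z^k)$ and the erasures fall where $z_i={?}$. The symbol sent in
step 1 of each round is erased with probability $\epsilon$, independently of
the starting point and of the earlier rounds. Thus
\[
P(Z^k=z^k)
=|\mathscr{A}(z^k)|\,\bar{\epsilon}^{\,k_1+k_0}\epsilon^{k_?}
=(\bar{\epsilon}\delta)^{k_1}(\bar{\epsilon}\bar{\delta})^{k_0}\epsilon^{k_?}.
\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
It suffices to show that $r$ is achievable whenever
$\delta\in(0,\frac{1}{d+1}]$ and $0<r<R(\delta)$. By the definition of
$R(\delta)$, we can choose $\alpha>0$ and $r'$ with
\begin{equation}\label{eq:choice}
\alpha(1+d\bar{\epsilon}\delta)<1
\quad\text{and}\quad
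r<r'<\alpha\bar{\epsilon}\,h_b(\delta).
\end{equation}
Given the length $n$, put $k=\lfloor\alpha n\rfloor$.

Assign independent uniform points $\Theta_m\in[0,1)$ to the
$\lceil 2^{nr}\rceil$ messages. To send $m$, run the encoder from $\Theta_m$,
and stop after $n$ channel uses. By Lemma~\ref{lem:legal}, the input constraint
holds for every choice of the points. If the decoder has seen the first $k$
outcomes $Z^k$, and exactly one of the points lies in $\mathscr{A}(Z^k)$, then
it declares the corresponding message. Otherwise, it declares message $1$.

For the analysis, let the encoder run on past time $n$, so that $Z^k$ is always
defined. Let $K_0$ and $K_1$ count the $0$s and the $1$s in $Z^k$. The first
$k$ rounds take $k+dK_1$ channel uses. By Lemma~\ref{lem:iid} and the weak law
of large numbers, the following limits hold in probability:
\begin{align*}
\frac{k+dK_1}{n}&\to\alpha(1+d\bar{\epsilon}\delta),\\
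-\frac{\log|\mathscr{A}(Z^k)|}{n}
=-\frac{K_1\log\delta+K_0\log\bar{\delta}}{n}
&\to\alpha\bar{\epsilon}\,h_b(\delta).
\end{align*}
So, by \eqref{eq:choice}, the event
\[
G=\bigl\{k+dK_1\leq n\ \text{ and }\ |\mathscr{A}(Z^k)|\leq 2^{-nr'}\bigr\}
\]
has probability tending to $1$.

On $G$, the decoder sees $Z^k$, and the transmitted point lies in
$\mathscr{A}(Z^k)$. An error therefore requires one of the other points to lie
in $\mathscr{A}(Z^k)$. There are at most $2^{nr}$ other points, and, given $M$
and $Z^k$, each is still uniform on $[0,1)$. By the union bound, the error
probability averaged over the points satisfies
\[
\mathbb{E}\bigl[P_e^{(n)}\bigr]\leq 1-P(G)+2^{nr}2^{-nr'}\longrightarrow 0.
\]
For each $n$, some choice of the points does at least as well as this average.
These choices are codes in the sense of Definition~\ref{def:code}, so $r$ is
achievable.
\end{proof}

\section{Proof of Proposition \ref{prop:UB}}\label{sec:UB}

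We sort the times according to whether a $1$ was received recently. This is the
distinction made by the $(d+1)$-vertex graph used for the upper bound in
\cite{RK21}, but we count directly instead of appealing to \cite{Single}.

\begin{proof}
Take any code of length $n$ and rate $r$, append $d$ $0$s to its input, and put
$N=n+d$. Call a time $t\in[N]$ \emph{idle} if one of the preceding $d$ outputs
is a $1$, and \emph{free} otherwise. The input at an idle time is $0$. Let
$F\geq 1$ be the expected number of free times, and let $W$ be the expected
number of $1$s sent.

Each $1$ sent forms a block with the $d$ $0$s after it, and these blocks are
disjoint and lie within $[N]$. The idle times are precisely the $0$s of the
blocks whose $1$ is received. Therefore,
\[
(d+1)W\ \leq\ N\ =\ F+d\bar{\epsilon}W,
\]
and $\delta:=W/F$ is at most $\frac{1}{1+d\epsilon}$.

The input $X_t$ is a function of $(M,Y^{t-1})$, and the erasure at time $t$ is
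independent of this pair. Hence $H(Y_t|M,Y^{t-1})=h_b(\epsilon)$ and
$H(Y_t|Y^{t-1})=h_b(\epsilon)+\bar{\epsilon}H(X_t|Y^{t-1})$. The chain rule
gives
\[
I(M;Y^N)=\bar{\epsilon}\sum_{t,\,y^{t-1}}P(y^{t-1})\,
h_b\bigl(P(X_t=1|y^{t-1})\bigr).
\]
Only the pairs $(t,y^{t-1})$ for which $t$ is free contribute. Over these
pairs, the weights $P(y^{t-1})$ sum to $F$, and the weighted sum of
$P(X_t=1|y^{t-1})$ is $W$. Since $h_b$ is concave,
\[
I(M;Y^N)\leq\bar{\epsilon}F\,h_b(\delta)=N R(\delta).
\]
Fano's inequality now yields
\[
(1-P_e^{(n)})\,nr\ \leq\ 1+(n+d)\max_{\delta'\in[0,\frac{1}{1+d\epsilon}]}
R(\delta').
\]
For an achievable $r$, divide by $n$ and let $n\to\infty$.
\end{proof}

\section{Conclusions and Future Work}

The lower bound of \cite{RK21} follows from two properties of three maps of the
unit interval: they scale lengths by constant factors, and they bring a point
that sends a $0$ no more than $\delta$ closer to the origin. The restriction
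$\delta\leq\frac{1}{d+1}$ is used only through the inequality
$1-\delta\geq d\delta$, which says that the queue is long enough. It would be
interesting to know whether equally simple maps can handle a threshold $\delta$
that depends on the past outputs, or the $(d,k)$-RLL constraint with finite
$k$.

\end{document}
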